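# Depth-neutral convex fusion needs coplanar cameras or at most four

Claude

*Autonomous unpublished manuscript*

## Abstract

A camera locates an object accurately across its line of sight and poorly along it. Mohlin and Sullivan (2023) observed that modelling these two errors separately conflicts with log-concavity in world coordinates, the property which makes multi-view fusion convex. In this work we determine when a different shared geometry removes the conflict. We allow smooth coordinates, Riemannian metrics and affine connections, chosen from the rig but not from the images.

For predictions which favour no depth and keep their image precision at every depth, such a geometry exists on an open convex working volume in exactly two cases. Either the camera centres lie in a plane which misses the volume, or there are four non-coplanar centres and the volume misses every plane through three of them. In the second case the geometry is unique, and we construct it.

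For small Gaussian image errors we also find the largest relative depth uncertainty compatible with convexity at a point. With eight or more cameras in general position a projective map is optimal, and inside their convex hull nothing improves on world coordinates.

## 1 Introduction

Fixed, calibrated camera rigs are used in motion capture, sports tracking and robotics. A convenient design lets each camera predict a distribution for the position of an object, and then multiplies the predictions. If they are log-concave, the fusion is a convex problem, whichever cameras happen to see the object.

Mohlin and Sullivan (2023), whom we abbreviate MS, study this design. Their Proposition 1 argues that a log-concave product of an image distribution and a depth distribution cannot be both precise in the image and vague in depth. They therefore give up the product form. In their Projected Huber Distribution, the spread in the image is inversely proportional to the depth at which the distribution is evaluated.

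Convexity depends on coordinates, however, and fusion only needs the cameras to agree on them. A single camera has no conflict in the coordinates $(x/z,y/z,1/z)$. We ask how many cameras can share such coordinates.

We show that four cameras in general position can, and that five cannot, even on an arbitrarily small region and even in a curved geometry (Proposition 1).

We then measure the obstruction. Suppose that a product with a narrow Gaussian image term must be convex at $v$ whenever the predicted pixel is within $t$ standard deviations of the pixel of $v$. Let $\Lambda(v)$ be the least $\ell_1$ norm of weights which express $v$ as an affine combination of the camera centres. For generic centres and $v$, Propositions 4 and 5 give the following.

| Geometry | Cameras | Supremum of relative depth uncertainty |
|---|---|---|
| world coordinates | any number | $1/t$ |
| best possible | 1 to 4 | infinite |
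| best possible | 5 to 7 | finite, at least $\Lambda(v)/t$ |
| best possible | 8 or more | exactly $\Lambda(v)/t$ |

## 2 Prior work

The closest result is Proposition 1 of MS. The Hessian calculation behind it is essentially the first row of the table. It treats one camera in world coordinates.

For rectified cameras, projection is linear in *disparity space* (Demirdjian and Darrell, 2001). Our coplanar case is this known construction. For non-rectified cameras, Houssineau et al. (2016) keep one disparity space per camera and move between them with particles. We characterize the rigs for which one space is enough.

Triangulation has also been made tractable by quasiconvex $L_\infty$ costs (Kahl and Hartley, 2008), local convexity tests (Hartley and Seo, 2008) and semidefinite relaxation (Aholt et al., 2012). Henry and Christian (2023) obtain a linear estimator which is optimal to first order, but the weight of each camera depends on the measurements of others. These methods address a different requirement from ours, which is a convex cost made by each camera from its own image.

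Wang and Ye (2024) ask when one given function is convex for some connection. They show, for example, that this always holds for a smooth function without critical points. Our obstruction concerns a family of functions which must share a connection.

Several of our tools are classical. Straightening pencils of lines with logarithms, and the parallelogram argument in Appendix B, come from web geometry (Blaschke and Bol, 1938). Log-ratio coordinates on a simplex are standard for compositional data (Aitchison, 1982). Reference tetrahedra underlie reduced camera models (Trager et al., 2019). The threshold of eight cameras reflects the fact that a generic quadratic map of $\mathbb C^3$ has seven eigendirections (Cartwright and Sturmfels, 2013). To our knowledge, the classification of rigs and the sharp uncertainty bounds are new.

## 3 Motivation

### 3.1 Notation

There are $n$ pinhole cameras with distinct centres $c_1,\dots,c_n\in\mathbb R^3$. In the frame of camera $i$, a world point $v$ has coordinates $(x_i,y_i,z_i)$. These are affine functions of $v$ which vanish at $c_i$. We write
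$$\pi_i(v)=(x_i/z_i,\;y_i/z_i),\qquad w_i=c_i-v .$$

The *working volume* $\Omega$ is a non-empty open convex set on which every $z_i$ is positive. The *ray* of a pixel $\hat u$ is $\{v\in\Omega:\pi_i(v)=\hat u\}$. A prediction is described by its *cost* $F$, a continuous negative log likelihood on $\Omega$. Fusion minimizes the sum of the costs.

A *geometry* on $\Omega$ is a smooth field $\Gamma$ of symmetric bilinear maps $\mathbb R^3\times\mathbb R^3\to\mathbb R^3$. Its geodesics solve $\gamma''+\Gamma(\gamma',\gamma')=0$. A cost is *convex* if it is convex along every geodesic in $\Omega$. For twice differentiable $F$,
$$(F\circ\gamma)''=\nabla^2F(\gamma',\gamma'),\qquad \nabla^2F=D^2F-DF\,\Gamma .$$

World coordinates have $\Gamma=0$. Smooth coordinates $\varphi$ have $\Gamma=(D\varphi)^{-1}D^2\varphi$. The geodesics of every smooth Riemannian metric and affine connection also arise in this way.

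### 3.2 Desired constraints for the predictions

**constraint A:** The cameras share a notion of convexity.

Formally: there is one geometry in which every cost that any camera can output is convex.

Motivation: this relaxes constraint 5 of MS. Every positively weighted sum of costs is still convex.

**constraint B:** Each camera can be *depth-neutral*.

Formally: for every $i$ and every $\hat u\in\pi_i(\Omega)$, camera $i$ can output a cost $F$ whose set of minimizers is the ray of $\hat u$, and which satisfies at least one of the following.

- **(B1)** $F=f\circ\pi_i$ for some function $f$.
- **(B2)** There is a positive definite matrix $Q$, the same at all depths, such that locally uniformly along the ray
$$F=\min F+\tfrac12(\pi_i-\hat u)^TQ(\pi_i-\hat u)+o(\|\pi_i-\hat u\|^2).$$

Motivation: when the size of the object is unknown, the likelihood depends on the pixel alone. Condition B1 also arises from products with unlimited image precision, since if $kf\circ\pi_i+g$ is convex for arbitrarily large $k$, then so is $f\circ\pi_i$. Condition B2 drops the product form and only asks that the image precision be constant along the ray. In the Projected Huber Distribution this precision is proportional to $z^2$.

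**constraint C($s$):** Products with relative depth uncertainty $s$ pass the Hessian test for convexity at a given point.

Formally: fix $v\in\Omega$, $t>0$ and invertible $2\times2$ matrices $A_i$. We require $C^2$ depth terms $g_i$, defined near $v$, with
$$Dg_i(v)=0,\qquad D^2g_i(v)(w_i,w_i)\le 1/s^2,$$
such that for arbitrarily small $\sigma>0$ some geometry has $\nabla^2F(v)\succeq0$ for all the costs
$$F=\frac{\|A_i(\pi_i-\hat u)\|^2}{2\sigma^2}+g_i,\qquad 1\le i\le n,\quad \|A_i(\pi_i(v)-\hat u)\|\le t\sigma . \tag{1}$$

Motivation: this is a finite version of A and B. The point $v+\tau w_i$ has depth $(1-\tau)z_i(v)$. So the depth distribution, judged by its curvature at the mode, has a standard deviation of at least $s$ times the depth. We use relative uncertainty because an absolute variance can be changed freely by rescaling a prediction about the camera centre.

### 3.3 Properties given these constraints

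**Proposition 1.** Constraints A and B can be satisfied together if and only if one of the following holds.

- **(I)** All centres lie in a plane which does not meet $\Omega$.
- **(II)** $n=4$, the centres are not coplanar, and no plane through three of them meets $\Omega$.

In case (II) only one geometry works.

The constructions are in Section 4. Necessity and uniqueness are proved in Appendix A.

Rough coordinates and extra variables do not help.

**Proposition 2.** Let $n\ge5$, with centres that are not coplanar.

1. There is no homeomorphism $\varphi$ from $\Omega$ onto an open subset of $\mathbb R^3$ for which constraint B can be met by costs of type B1 with every $F\circ\varphi^{-1}$ locally convex.
2. There is no smooth map $\psi$ from an open subset of any $\mathbb R^m$ onto $\Omega$ for which constraint B can be met with every $F\circ\psi$ locally convex.

Proof in Appendix B.

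MS also want a ground plane constraint to be convex. Call a plane *flat* in a geometry if geodesics which start tangent to it stay in it.

**Proposition 3.** Let $G$ be a plane which meets $\Omega$ and contains at most one centre. Constraints A and B can be satisfied with $G$ flat if and only if (I) holds.

Proof in Appendix C.

For constraint C, put $B_i=A_iD\pi_i(v)$. Let $\kappa(v)$ be the least $k\ge0$ for which some symmetric bilinear $\Gamma$ satisfies
$$\|B_i(X-\Gamma(X,w_i))\|\le k\|B_iX\|\qquad\text{for all }i\text{ and all }X\in\mathbb R^3. \tag{2}$$
This is a convex program in $k$ and the 18 entries of $\Gamma$.

**Proposition 4.** The supremum of the $s$ for which C($s$) can be satisfied is $1/(t\kappa(v))$. In world coordinates it is $1/t$. Moreover, $\kappa(v)=0$ exactly when $v$ is outside the affine hull of the centres, or when there are just four centres, not coplanar, and $v$ is on no plane through three of them.

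Proof in Appendix D.

The program has a closed form for most large rigs. With $\min\emptyset=\infty$, define
$$\Lambda(v)=\min\Big\{\sum_i|\lambda_i|:\ \sum_i\lambda_i=1,\ \sum_i\lambda_ic_i=v\Big\}.$$

**Proposition 5.**

1. For every rig, $\kappa(v)\le1/\Lambda(v)$. If $\Lambda(v)<\infty$, one projective change of coordinates attains $s=\Lambda(v)/t$. For every $\sigma$, it makes the costs (1) convex on the whole cone $\|A_i(\pi_i-\hat u)\|\le t\sigma$, $z_i>0$, within the half-space where the coordinates are defined.
2. Suppose that among the lines from $v$ to the centres there are eight distinct ones, no four in a plane and no seven on a quadric cone with apex $v$. Then $\kappa(v)=1/\Lambda(v)$. In particular, $\kappa(v)=1$ if $v$ is in the convex hull of the centres.

Proof in Appendix E. Section 5.2 shows that eight cannot be replaced by seven.

## 4 Method

We construct coordinates $\xi=\varphi(v)$ in which every camera is an affine map, after a fixed warp of its image. That is,
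$$q_i:=R_i(\pi_i(v))=L_i\xi+m_i, \tag{3}$$
where $R_i$ is a diffeomorphism of $\pi_i(\Omega)$ onto its image and $L_i$ is a $2\times3$ matrix of rank 2.

Both constructions use one observation. Three linearly independent affine functions which vanish at $c_i$ are an invertible linear transform of $(x_i,y_i,z_i)$. Their ratios are therefore a homography of the pixel.

### 4.1 Coplanar cameras

Let $h$ be an affine function which is positive on $\Omega$, with $h(v_0)=1$ at some $v_0\in\Omega$. Put
$$\xi=\frac{v-v_0}{h(v)}. \tag{4}$$
Then $1/h=1-Dh\,\xi$, so (4) is a diffeomorphism on $\{h>0\}$. For every affine function $b$,
$$b/h=b(v_0)(1-Dh\,\xi)+Db\,\xi$$
is affine in $\xi$.

In case (I), choose $h$ to vanish at all centres. For camera $i$, complete $h$ to a basis $b,b',h$ of the affine functions vanishing at $c_i$. Then $q_i=(b/h,b'/h)$ satisfies (3).

### 4.2 Four cameras

In case (II), let $\lambda_1,\dots,\lambda_4$ be the barycentric coordinates of $v$ with respect to the centres. Each has a constant sign $\epsilon_j$ on $\Omega$. Put
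$$\xi_j=\log|\lambda_j/\lambda_4|\quad(j=1,2,3),\qquad \xi_4=0. \tag{5}$$
This is a diffeomorphism onto its image, with inverse $\lambda_j=\epsilon_je^{\xi_j}/\sum_k\epsilon_ke^{\xi_k}$.

Let $j,k,l$ be the indices other than $i$. The functions $\lambda_j,\lambda_k,\lambda_l$ vanish at $c_i$, and their signs are fixed. Hence
$$q_i=\big(\log|\lambda_j/\lambda_l|,\ \log|\lambda_k/\lambda_l|\big)=(\xi_j-\xi_l,\ \xi_k-\xi_l)$$
satisfies (3). The rays of the four cameras become parallel to $e_1$, $e_2$, $e_3$ and $(1,1,1)$.

If $\Omega$ is the interior of the tetrahedron of centres, (5) maps it onto $\mathbb R^3$, and the fused point always lies in $\Omega$. For other volumes an unconstrained minimizer can fall outside $\varphi(\Omega)$.

### 4.3 A product distribution

Choose an affine function $\zeta_i$ of $\xi$ such that $(q_i,\zeta_i)$ is a coordinate system. It is strictly monotone along every ray, so it serves as a depth. With $\rho$ the Huber function, $A$ positive definite and $a>0$, define on $\mathbb R^3$
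$$p_i(\xi)\propto\exp\big(-\rho(\|A(q_i-\mu_q)\|)\big)\,\exp\big(-a|\zeta_i-\mu_\zeta|\big).$$
This density is continuous and log-concave. The variables $q_i$ and $\zeta_i$ are independent. The covariance of $q_i$ is a fixed multiple of $A^{-2}$, and the variance of $\zeta_i$ is $2/a^2$.

### 4.4 Proof for constraints

Omit the depth factor and take $\mu_q=R_i(\hat u)$.

**constraint A:** By (3), each cost is a convex function of an affine function of $\xi$.

**constraint B:** The cost depends only on the pixel. Since $R_i$ is injective, it is minimal exactly on the ray of $\hat u$.

This proves sufficiency in Proposition 1. Warping the images costs no accuracy to first order.

**Proposition 6.** Assume (I) or (II), with $n\ge2$. Let camera $i$ observe $\hat u_i\sim N(\pi_i(v),\sigma^2I)$ independently, and output
$$F_i=\|DR_i(\hat u_i)^{-1}(q_i-R_i(\hat u_i))\|^2 .$$
Fusion is then linear least squares in $\xi$. As $\sigma\to0$ its solution $\hat v$ attains the Cramér–Rao bound:
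$$(\hat v-v)/\sigma\to N\Big(0,\big(\textstyle\sum_iD\pi_i^TD\pi_i\big)^{-1}\Big)\quad\text{in distribution.}$$

Proof in Appendix F.

## 5 Examples

### 5.1 Ceiling rigs and surrounding rigs

Suppose all centres are within $0.1$ m of a plane and the object is $2$ m from it. Let $h$ be the signed distance to the plane, scaled so that $h(v)=1$. Any admissible weights satisfy
$$1=\sum_i\lambda_ih(c_i)\le\sum_i|\lambda_i|/20 .$$
Hence $\Lambda(v)\ge20$, and a projective map allows at least twenty times the depth uncertainty of world coordinates.

If instead eight cameras in general position surround the object, convexity out to three standard deviations forces $s\le1/3$ in every geometry.

### 5.2 Seven cameras

Let $v=0$, and place cameras facing it at
$$e_1,\quad e_2,\quad e_3,\quad \tfrac12(1,1,1),\quad \tfrac58(e_j+e_k)\ \ (j<k).$$
No four of the seven lines are coplanar, and no non-zero quadratic form vanishes on all of them.

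The weights $(1,1,1,-2,0,0,0)$ give $\Lambda\le5$. The function $h=1-\frac45(x+y+z)$ takes the values $\frac15,\frac15,\frac15,-\frac15,0,0,0$ at the centres, so $\Lambda=5$. Let $\Gamma_h$ be the geometry of (4) at $v_0=0$. By equation (10) in Appendix E, it makes the left side of (2) equal to $|h(c_i)|\,\|B_iX\|$.

Now define $\Gamma_0(e_j,e_j)=e_j$ and $\Gamma_0(e_j,e_k)=e_j+e_k$ for $j\ne k$. For the first four cameras, $X-\Gamma_0(X,w_i)\in\mathbb Rw_i=\ker B_i$. For the other three, $\Gamma_0(w_i,w_i)\in\mathbb Rw_i$, so the left side of (2) is at most $C\|B_iX\|$ for a constant $C$. The combination $(1-\theta)\Gamma_h+\theta\Gamma_0$ therefore gives
$$\kappa\le\max\{(1-\theta)/5,\ \theta C\}<1/\Lambda$$
for small $\theta>0$.

## 6 Discussion

Outside cases (I) and (II), a method with individually convex costs has to give up depth-neutrality, as MS do. The restriction is mild when the size of the object is roughly known. With their figure of 13% for people, world coordinates already allow $t\approx7.7$. It matters when the image gives little information about depth.

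Our lower bounds do not cover a geometry chosen after seeing the images, or a sum which is convex although its terms are not. They also do not cover Finsler geodesics, whose equation is not quadratic in the velocity.

The constructions have limits too. They need the camera centres, and they degenerate on the excluded planes, so they need not cover the whole field of view. For a general rig, values of $s$ between $\Lambda/t$ and $1/(t\kappa)$ are shown to be attainable only near $v$. We have not trained networks with these distributions.

## 7 Conclusion

In this work we classified the rigs which admit depth-neutral convex predictions in a shared geometry. Away from the excluded planes, they are the coplanar rigs and the rigs of four cameras. For every rig we expressed the largest depth uncertainty compatible with convexity at a point, under small Gaussian image errors, through a convex program. We solved that program for eight or more cameras in general position.

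# Appendix

## A Proof of proposition 1

### A.1 Convexity makes the rays parallel

Fix a camera and drop its index. The kernel of $D\pi$ is $\mathbb Rw$. Differentiating $D\pi(v)(c-v)=0$ in the direction $X$ gives $D^2\pi(X,w)=D\pi X$. Hence
$$\nabla^2\pi(X,w)=D\pi\,KX,\qquad KX:=X-\Gamma(X,w). \tag{6}$$

**Lemma 1.** Under constraints A and B, $KX\in\mathbb Rw$ for all $X$, at every $v\in\Omega$.

**Proof.** *Step 1: rays are geodesics.* Let $F$ be the cost for $\hat u=\pi(v)$. By the inverse function theorem, each $v'\ne v$ on the ray and close to $v$ is reached at time 1 by a short geodesic from $v$. Its initial velocity is $v'-v+O(\|v'-v\|^2)$.

The cost is convex along this geodesic and minimal at both ends, so the geodesic stays on the ray. Its initial velocity is therefore a non-zero multiple of $w$, and both signs occur. Thus $\pi$ is constant, for small times of either sign, along the geodesic with initial velocity $w$. In particular $\nabla^2\pi(w,w)=0$ throughout $\Omega$.

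*Step 2: nearby geodesics.* Given vectors $Y,Z$, let $\gamma_\varepsilon$ be the geodesic which starts at $p=v+\varepsilon Z$ with velocity $c-p+\varepsilon Y$. By step 1 and smooth dependence on initial data,
$$\pi(\gamma_\varepsilon(\tau))=\pi(v)+\varepsilon J(\tau)+O(\varepsilon^2)$$
for small $\tau$, with $J$ smooth. At $\tau=0$, the first two derivatives of the left side are $\varepsilon D\pi(p)Y$ and $2\varepsilon\nabla^2\pi(p)(c-p,Y)+O(\varepsilon^2)$. The second expression uses step 1 at $p$. Therefore
$$J(0)=D\pi Z,\qquad J'(0)=D\pi Y,\qquad J''(0)=2D\pi\,KY. \tag{7}$$

*Step 3: $F$ satisfies B2.* The convex functions $(F\circ\gamma_\varepsilon-\min F)/\varepsilon^2$ converge to $\frac12J^TQJ$, which is therefore convex. Its second derivative at 0 is
$$(D\pi Y)^TQ\,D\pi Y+2(D\pi Z)^TQ\,D\pi KY\ge0 .$$
The vector $D\pi Z\in\mathbb R^2$ is arbitrary, so $D\pi KY=0$.

*Step 4: $F=f\circ\pi$.* We first check that $F$ is Lipschitz near $v$. Apply the inverse function theorem to $(p,X)\mapsto(p,\exp_pX)$. It gives $r,C>0$ such that any $p,p'$ near $v$ satisfy $p'=\exp_pX$ with $\|X\|\le\min(r,C\|p'-p\|)$. We may also assume that $|F(\exp_pX)|\le M$ whenever $p$ is near $v$ and $\|X\|\le r$. Convexity along the geodesic in the direction $X$ gives $F(p')-F(p)\le2M\|X\|/r$. Exchanging $p$ and $p'$ proves the claim.

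For $u$ near $\hat u$, let $v(u)$ be the point with pixel $u$ and the same depth as $v$. Then $f(u)=F(v(u))$ is Lipschitz, so it is differentiable almost everywhere. At a point $u$ of differentiability, apply step 2 at $v(u)$ with $Z=0$. Convexity gives
$$0\le F(\gamma_\varepsilon(\tau))+F(\gamma_\varepsilon(-\tau))-2f(u)=\varepsilon\,Df(u)\big(J(\tau)+J(-\tau)\big)+o(\varepsilon).$$
Since $\varepsilon$ has either sign, its coefficient vanishes. Dividing by $\tau^2$, letting $\tau\to0$ and using (7), we get $Df(u)V(u)=0$. Here $V(u)$ is the smooth vector field $D\pi KY$, evaluated at $v(u)$.

Suppose $V(\hat u)\ne0$, and choose smooth coordinates near $\hat u$ in which $V=\partial_1$. Then $f$ is Lipschitz with $\partial_1f=0$ almost everywhere. By Fubini's theorem and continuity, $f$ is constant along the integral curves of $V$. This contradicts the uniqueness of its minimum at $\hat u$. So $D\pi KY=0$ at $v$. ∎

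### A.2 How many cameras can have parallel rays

**Lemma 2.** Suppose that at a point $v$ a symmetric bilinear $\Gamma$ satisfies $K_iX\in\mathbb Rw_i$ for all $i$ and $X$. Then

1. $v$ is not in the affine hull of any three or fewer centres;
2. for each $i$, $v$ is not in the affine hull of the centres other than $c_i$.

If the centres are not coplanar, then $n=4$ and $\Gamma$ is uniquely determined.

**Proof.** There are linear forms $\ell_i$ with
$$\Gamma(X,w_i)=X+\ell_i(X)w_i. \tag{8}$$
An affine representation of $v$ is a relation $\sum_j\lambda_jw_j=0$ with $\sum_j\lambda_j=1$. Inserting it in (8) gives
$$X=-\sum_j\lambda_j\ell_j(X)w_j\qquad\text{for every }X .$$
So the vectors $w_j$ with $\lambda_j\ne0$ span $\mathbb R^3$. They are also linearly dependent, so there are at least four of them. This proves 1.

In particular, $w_i$ and $w_j$ are linearly independent for $i\ne j$. Symmetry of $\Gamma$ gives
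$$w_j+\ell_i(w_j)w_i=w_i+\ell_j(w_i)w_j,$$
and hence $\ell_i(w_j)=1$ for all $j\ne i$. Applying $\ell_i$ to a relation $\sum_{j\ne i}\lambda_jw_j=0$ gives $\sum_{j\neq i}\lambda_j=0$. This proves 2.

If four centres are affinely independent, their affine hull contains $v$, so by 2 there is no fifth centre. By 1, any three of the $w_j$ form a basis. The values $\ell_i(w_j)=1$ then determine each $\ell_i$, and (8) determines $\Gamma$. ∎

### A.3 Main proof

By Lemma 1, Lemma 2 applies at every point of $\Omega$. If the centres are not coplanar, it gives (II) and the uniqueness of the geometry.

If they are coplanar, their affine hull is spanned by at most three of them, so it misses $\Omega$. By the Hahn–Banach theorem, an affine subspace which misses an open convex set lies in a hyperplane which misses that set. This gives (I). ∎

## B Proof of proposition 2

Constraint B is inherited by smaller working volumes, so we may argue locally.

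### B.1 Extra variables

By Sard's theorem, $D\psi$ has rank 3 at some point. On a suitable three-dimensional affine slice through that point, $\psi$ is a local diffeomorphism. The costs remain locally convex on the slice. This contradicts Proposition 1 on a small ball in $\Omega$, and proves part 2.

### B.2 Continuous coordinates make the rays parallel

Suppose $\varphi$ is as in part 1. Work in a ball $U\subset\varphi(\Omega)$, regard the costs as convex functions on $U$, and fix a camera.

The part of a ray which lies in $U$ is a set of minimizers, so it is convex and closed in $U$. It is also homeomorphic to an open subset of a line. Hence it is a chord of $U$.

Let $e(x)$ be the unit direction of the chord through $x$. The pixel is continuous, so it is constant on any limit of chords. Thus, with a local choice of sign, $e$ is continuous. We show that it is constant near each $x_0\in U$.

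Fix a small $\delta>0$, and let $S$ be the compact set of unit vectors $a$ with $|a\cdot e(x_0)|\le\frac12$. For $a\in S$, the cost minimized at $x_0-\delta a$ is strictly larger at $x_0$. By continuity and compactness, there are finitely many costs $F_k$ and a constant $\beta>0$ such that, for all $x$ near $x_0$ and all $a\in S$, some $k$ has $F_k(x)-F_k(x-\delta a)\ge\beta\delta$. By convexity, that cost satisfies
$$F_k(x+ra)\ge F_k(x)+\beta r\qquad(0\le r\le\delta).$$

Take $x,y$ near $x_0$ with midpoint $m$, and put $\Delta=e(y)-e(x)$. Since $\Delta$ is orthogonal to $e(x)+e(y)$, it is either zero or has its direction in $S$. The point $m+\delta\Delta/2$ is the midpoint of $x-\delta e(x)$ and $y+\delta e(y)$. Every cost is constant on chords, so for some $k$
$$F_k(m)+\tfrac12\beta\delta\|\Delta\|\le F_k(m+\delta\Delta/2)\le\tfrac12\big(F_k(x)+F_k(y)\big).$$
All the $F_k$ are convex, so their sum $H$ satisfies
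$$\beta\delta\,\|e(y)-e(x)\|\le H(x)+H(y)-2H(m).$$

Divide a segment near $x_0$ into $N$ equal pieces, apply this inequality to each, and add. The right side for one piece is at most its length times the increase in the slope of $H$ across it. The total is therefore $O(1/N)$. Hence $e$ is constant near $x_0$.

### B.3 Four cameras make the coordinates smooth

Choose four affinely independent centres, and a small region which avoids the planes through three of them. Let $T$ express $\varphi$ as a function of the coordinates (5), on a small cube.

By B.2, $T$ maps segments parallel to $e_1,e_2,e_3,(1,1,1)$ to segments parallel to fixed vectors $a_1,\dots,a_4$. No two of these vectors are parallel. Otherwise two crossing segments would have overlapping images, although $T$ is injective.

For small displacements $b,b'$ along two different directions among the four, the mixed difference
$$T(\xi+b+b')-T(\xi+b)-T(\xi+b')+T(\xi)$$
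is a multiple of both corresponding vectors $a_j$. It is therefore zero.

The three coordinate directions give $T(\xi)=\sum_jT_j(\xi_j)$. The pair $e_j$, $(1,1,1)$ then gives
$$T_j(\xi_j+2r)-2T_j(\xi_j+r)+T_j(\xi_j)=0 .$$
By continuity each $T_j$ is affine. Thus $\varphi$ is a smooth coordinate system on this region, which contradicts Proposition 1. ∎

## C Proof of proposition 3

In case (I), the map (4) sends planes to planes, so $G$ is flat.

In case (II), the geometry must be that of (5). Write $G$ as $\sum_jb_j\lambda_j=0$. Here $b_j=0$ exactly when $c_j\in G$, so at least three $b_j$ are non-zero. If $G$ is flat, then
$$\sum_{j=1}^4b_j\epsilon_je^{\xi_j}=0$$
on an open piece of an affine plane $P$ in $\xi$-space.

No two of the six differences $\xi_j-\xi_k$ are proportional, so at most one is constant on $P$. Hence some term with $b_j\ne0$ has an exponent whose linear part on $P$ differs from all the others. This contradicts the linear independence of exponentials. ∎

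## D Proof of proposition 4

As $\Gamma$ varies, the tuples $(B_iK_i)_i$ form an affine subspace of a finite-dimensional space. This set is closed, so the minimum defining $\kappa$ is attained.

### D.1 Upper bound on $s$

Drop the camera index, and write $A(\pi(v)-\hat u)=t\sigma e$ with $\|e\|\le1$. Since $Dg(v)=0$, the Hessian of (1) is $\nabla^2F(X,X)=N(X)+T(X,X)$, where
$$N(X)=\frac{\|BX\|^2}{\sigma^2}+D^2g(X,X),\qquad T(X,Y)=\frac t\sigma\,e^TA\,\nabla^2\pi(X,Y).$$

Both $e$ and $-e$ are allowed, so $|T(X,X)|\le N(X)$. Polarization gives $2|T(X,Y)|\le N(X)+N(Y)$. Replacing $(X,Y)$ by $(rX,Y/r)$ and optimizing over $r$ gives $T(X,Y)^2\le N(X)N(Y)$.

Take $Y=w$, for which $N(w)\le1/s^2$. Using (6) and maximizing over $e$, we obtain
$$t^2s^2\|BKX\|^2\le\|BX\|^2+\sigma^2D^2g(X,X). \tag{9}$$
The tuples $(B_iK_i)_i$ therefore stay bounded as $\sigma\to0$. A limit point comes from some $\Gamma$, and it satisfies (2) with $k=1/(ts)$. Hence $ts\kappa\le1$.

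### D.2 Attainment

Suppose $ts\kappa<1$. Use the constant field $\Gamma$ which attains $\kappa$, and take $g=(z/z(v)-1)^2/(2s^2)$. Putting $X=w$ in (2) gives $BKw=0$.

Write an arbitrary vector as $X=\alpha w+\sigma Y$ with $Dz\,Y=0$. Uniformly in $\|e\|\le1$,
$$\nabla^2F(X,X)\ge\|BY\|^2+\frac{\alpha^2}{s^2}-2t\kappa|\alpha|\,\|BY\|-O(\sigma)\|Y\|^2 .$$
The map $B$ is injective on $\{Dz\,Y=0\}$, so this form is positive definite for small $\sigma$. Thus C($s$) holds.

When $\Gamma=0$ we have $K=I$. Then (9) and the same estimate give the supremum $1/t$.

### D.3 When $\kappa$ vanishes

If $\kappa(v)=0$, the hypothesis of Lemma 2 holds, and its conclusions give the two stated alternatives. Conversely, under either alternative a small ball around $v$ satisfies (I) or (II). Lemma 1, applied to the geometry of Section 4, then gives $\kappa(v)=0$. ∎

## E Proof of proposition 5

### E.1 Projective maps

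Let $\omega$ be a linear form and $h(p)=1-\omega(p-v)$. With $v_0=v$, the map (4) sends $v+X$ to $X+\omega(X)X+O(\|X\|^3)$. At $v$ its geometry therefore satisfies
$$\Gamma_h(X,Y)=\omega(X)Y+\omega(Y)X,\qquad B_iK_i=h(c_i)B_i. \tag{10}$$

We claim that, over affine functions $h$,
$$\min_{h(v)=1}\ \max_i|h(c_i)|=1/\Lambda(v). \tag{11}$$
If $v$ is outside the affine hull of the centres, both sides are zero.

Otherwise $(h(c_i))_i\mapsto h(v)$ is a well-defined linear functional on a subspace of $\ell_\infty^n$. Its extensions to $\ell_\infty^n$ are exactly the weight vectors in the definition of $\Lambda$. By the Hahn–Banach theorem its norm is $\Lambda(v)$, which is (11). Together, (10) and (11) give $\kappa\le1/\Lambda$.

Now take a minimizing $h$, fix a camera, and define on $\{h>0,\ z>0\}$
$$\zeta=\frac{z}{z(v)\,h},\qquad \eta=\frac{A\big((x,y)^T-z\hat u\big)}{\sigma z(v)\,h},\qquad g=t^2(\zeta-\log\zeta).$$
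By Section 4.1, $\zeta$ and $\eta$ are affine in $\xi$. The cost (1) becomes
$$\frac{\|\eta\|^2}{2\zeta^2}+t^2(\zeta-\log\zeta).$$
The $\eta$-block of its Hessian is $I/\zeta^2$, and the Schur complement of that block is $(t^2-\|\eta\|^2/\zeta^2)/\zeta^2$. So the cost is convex on the convex cone $\|\eta\|\le t\zeta$, which is the cone in the statement.

At $v$ we have $\zeta=1$ and $D\zeta\,w=-h(c)$. Hence $Dg=0$ and $D^2g(w,w)=t^2h(c)^2\le t^2/\Lambda^2$. This proves part 1.

### E.2 Eight cameras force a projective map

We use the following fact (Reid, 1988, Proposition 2.6). If eight distinct points of the projective plane over an infinite field have no four on a line and no seven on a conic, then the cubic forms vanishing at them form a space of dimension 2. Let $C_1,C_2$ be a basis of this space for our eight directions $w_i$.

Let $\Gamma$ attain $\kappa$. Putting $X=w_i$ in (2) gives $\Gamma(w_i,w_i)\in\mathbb Rw_i$. So the three cubic components of $W\times\Gamma(W,W)$ vanish at every $w_i$. Hence there are vectors $a,b$ with
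$$W\times\Gamma(W,W)=C_1(W)\,a+C_2(W)\,b .$$
Taking the inner product with $W$ gives $(a\cdot W)C_1+(b\cdot W)C_2=0$.

Suppose $(a,b)\ne(0,0)$. Since $C_1$ and $C_2$ are linearly independent, so are $a$ and $b$. Unique factorization then gives
$$C_1=(b\cdot W)P,\qquad C_2=-(a\cdot W)P$$
for a non-zero quadratic form $P$. Only one direction is orthogonal to both $a$ and $b$, so $P$ vanishes on at least seven of the eight directions. This contradicts the hypothesis.

Thus $W\times\Gamma(W,W)=0$ identically. In components, $W_j\Gamma_k(W,W)=W_k\Gamma_j(W,W)$. So $W_j$ divides $\Gamma_j(W,W)$, with the same linear quotient $2\omega(W)$ for every $j$. By polarization, $\Gamma$ has the form (10), and (11) gives $\kappa\ge1/\Lambda$.

Finally, $\Lambda(v)\ge1$ always, with equality when the weights can be taken non-negative. This proves part 2. ∎

## F Proof of proposition 6

Under (I) or (II), $v$ is not on the line through $c_1$ and $c_2$. So $w_1$ and $w_2$ are linearly independent, and the kernels $\ker L_i=\mathbb R\,D\varphi\,w_i$ intersect trivially. The fused cost is therefore a strictly convex quadratic in $\xi$.

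It follows that $\hat v$ is a smooth function of the observations near their noise-free values, where it equals $v$. The observations lie in this neighbourhood with probability tending to one.

At the noise-free values all residuals vanish, so the derivatives of the weights drop out when the normal equations are differentiated. By (3), residual $i$ has differential $D\pi_i\,dv-d\hat u_i$. Hence
$$d\hat v=\mathcal I^{-1}\sum_iD\pi_i^T\,d\hat u_i,\qquad \mathcal I=\sum_iD\pi_i^TD\pi_i .$$
The delta method gives $(\hat v-v)/\sigma\to N(0,\mathcal I^{-1})$. The Fisher information of the observations is $\mathcal I/\sigma^2$, so this is the Cramér–Rao bound. ∎
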